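\documentclass[preprint,authoryear]{elsarticle}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tree}{tree}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{assumpsec}[prop]{Assumption}

\begin{document}
\begin{frontmatter}
\title{The maximal overlap of fractional processes with different Hurst exponents and the cost of faking roughness with jumps and outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine how many of $n$ equidistant observations of a fractional process can stay intact when jumps and outliers turn it into a rougher one. Let $0<H<H'<1$ and $\theta=(1-H)/(1+H'-H)$. Consider two integral fractional processes with these Hurst exponents and sufficiently H\"older continuous volatilities, the first of which is bounded away from zero. Under every coupling they agree, up to an additive constant, at no more than $\mathcal{O}_{\P}(n^{\theta})$ observation times. For fractional Brownian motions we construct a coupling which attains this order. If $k-1$ arbitrary jumps may be added, the order becomes $k^Hn^{\theta}+k$, with a logarithmic gap when $k$ is close to $n^{1/(1+H'-H)}$. For $H'\le 1/2$, both processes may contain It\^o semimartingales with bounded characteristics and jumps of any activity. We deduce the order of the number of genuine observations needed to tell a rough process from a contaminated smoother one. Without semimartingale parts, we also obtain the limiting minimax error for the Hurst exponent when the genuine observations outnumber the outliers only by $n^{\gamma}$ and there are polynomially fewer than $n^\gamma$ jumps.
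\end{abstract}
\end{frontmatter}

\section{Introduction\label{sec:1}}
We study how much of a discretely observed path has to be falsified in order to change its Hurst exponent.

The question comes from the debate on rough volatility. Since \citet{GJR}, small estimates of the Hurst exponent of log-volatility have been read as evidence against semimartingale models, and it has been asked whether they could be artefacts, see \citet{CD}. \citet{BS} examine whether jumps can be responsible. For independent It\^o semimartingale jumps of bounded size, they show that a standard estimator stays consistent if $H<1/2$ and converges to $1/2$ otherwise. Such jumps therefore do not make this estimator report roughness. In their volatility data, however, they also find outliers, and these do push the estimate down. This leaves open a question which no analysis of a single estimator can settle. Can jumps and outliers make a smoother process look rough to \emph{every} statistical method, and how many of them does that take?

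The answer is a property of the two laws. A forger receives $n$ observations of a process with exponent $H'$ and must return a sample with the exact law of a process with exponent $H<H'$. The forger may shift the level, add $k-1$ jumps and overwrite observations. The number of observations which need not be overwritten is the maximal overlap of the two paths over all couplings. Our main result is that this overlap has the order
\begin{equation}\label{rate}
r_{n,k}=k^Hn^{\theta}+k,\qquad \theta=\frac{1-H}{1+H'-H}.
\end{equation}
The upper bound holds for integral fractional processes with random H\"older continuous volatilities, that of the rough process being bounded away from zero. For $H'\le1/2$ it also covers additional It\^o semimartingales with bounded characteristics. The lower bound is attained by fractional Brownian motions. The bounds match up to constants unless $k=n^{1/(1+H'-H)+o(1)}$, where they match up to a power of $\log n$.

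For example, to pass off such a semimartingale as a fractional Brownian motion with $H=1/4$, using outliers and finitely many additional jumps, one has to overwrite all but $\mathcal{O}_{\P}(n^{3/5})$ observations. For a Brownian motion, this many can indeed be kept. In particular, no fixed proportion of outliers below one suffices. We turn \eqref{rate} into a threshold for testing, and into an explicit formula for the best attainable estimation error when almost half of the data are outliers.

Robust estimators of the Hurst exponent have been developed by \citet{C08} and \citet{AC}, and recently by \citet{LV}. \citet{MP} estimate sums of fractional and stable components, and \citet{CT} test for rough volatility in the presence of jumps. These works analyse particular procedures and do not ask which laws a forger can reproduce. The closest results are in probability. Extending \citet{BP}, \citet{ABMP} prove that $B^H$ is not H\"older continuous of any order above $H$ on a set of upper Minkowski dimension larger than $1-H$. For continuous processes and $k=1$, their argument bounds the overlap by $n^{1-H+o(1)}$, which exceeds the true order by a power of $n$. \citet{ADHT} ask how many of $n$ independent uniform points lie on a regular curve. For graphs of smoothness $s$ their exponent is $1/(1+s)$, which is formally the case $H=0$ of \eqref{rate}. Our exponent $\theta$ joins this value to the value $1-H$ at $H'=H$.

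For the upper bound we refine the multiscale counting of \citet{ABMP} by a chaining argument, which loses only a constant and tolerates jumps. Local times along H\"older curves were controlled uniformly, for Brownian motion, by \citet{BB}. For the lower bound we split off independent Gaussian components from both processes, on two different time scales, and couple these components.

Section \ref{sec:2} fixes the model and Section \ref{sec:3} constructs a test and an estimator. The overlap theorem is stated in Section \ref{sec:4} and its statistical consequences in Section \ref{sec:5}. After a conclusion in Section \ref{sec:6}, Section \ref{sec:7} contains the proofs.

\section{Model, testing problem, and assumptions\label{sec:2}}
\subsection{Observation model}
Let $0<H<H'<1$, and let $B^H$ and $B^{H'}$ be fractional Brownian motions. For $t\in[0,1]$ we consider a rough and a smoother process,
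\[
X_t=Y_t+S_t,\quad Y_t=\int_0^t\sigma_s\,dB^H_s,\qquad\text{and}\qquad X'_t=Y'_t+S'_t,\quad Y'_t=\int_0^t\sigma'_s\,dB^{H'}_s,
\]
with pathwise Young integrals. No independence is assumed between any of the components. We identify a process with the vector of its values on the grid $\mathbb{G}_n=\{1/n,2/n,\ldots,1\}$.

For $1\le k\le n$, let $\mathcal{J}_k$ be the set of vectors in $\R^n$ whose coordinates change value at most $k-1$ times. The \emph{overlap} of $x,x'\in\R^n$ is
\[
M_{n,k}(x,x')=\max_{J\in\mathcal{J}_k}\#\{i:\ x_i=x'_i+J_i\}.
\]
A random vector $Z$ is an \emph{$(m,k)$-contamination} of $X$ if $M_{n,k}(Z,X)\ge n-m$. Thus $Z$ arises from $X$ by a change of level, at most $k-1$ jumps and at most $m$ outliers. Their positions and sizes may depend on the whole path, as in the replacement model of \citet{DH}. Both $m$ and $k$ may depend on $n$.

\subsection{Testing problem}
Given $Z$, we test
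\[
\mathcal{H}_0:\ Z\text{ is an $(m_0,k)$-contamination of some }X'\quad\text{against}\quad \mathcal{H}_1:\ Z\text{ is an $(m_1,k)$-contamination of some }X.
\]
Here $X$ and $X'$ range over all processes which satisfy the assumptions below. Rejecting $\mathcal{H}_0$ certifies that the roughness of the data is not due to $m_0$ outliers and $k-1$ jumps. The case $m_1=0$ corresponds to the question in the introduction.

\subsection{Regularity assumptions}
Fix $K\ge1$, $\alpha\in(1-H,1]$ and $\alpha'\in(1-H',1]$.
\begin{assumpsec}\label{A1}
For all $s,t\in[0,1]$,
\[
K^{-1}\le\sigma_t\le K,\quad |\sigma'_t|\le K,\quad |\sigma_t-\sigma_s|\le K|t-s|^{\alpha},\quad |\sigma'_t-\sigma'_s|\le K|t-s|^{\alpha'}.
\]
\end{assumpsec}
\begin{assumpsec}\label{A2}
If $H'\le1/2$, each of $S$ and $S'$ is an It\^o semimartingale with respect to some filtration, whose differential characteristics for the truncation at $1$ satisfy $|b_t|+c_t+\int(x^2\wedge1)F_t(dx)\le K$. If $H'>1/2$, then $S=S'=0$.
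\end{assumpsec}
We refer to \citet{JP} for It\^o semimartingales. Since $\sigma'$ may vanish, for $H'=1/2$ the process $X'$ can be any It\^o semimartingale with characteristics bounded in this way. Set
\[
\beta=\frac{1}{1+H'-H},\qquad \bar r_{n,k}=k^Hn^{\theta}+k(\log n)^{1+1/H'},
\]
so that $\theta=\beta(1-H)$. The two terms in \eqref{rate} are equal at $k=n^{\beta}$. We call $k=k_n$ \emph{non-critical} if there is an $a>0$ such that, for every large $n$, either $k\le n^{\beta-a}$ or $k\ge n^{\beta+a}$. Every bounded sequence is non-critical.

\section{Construction of the test and the estimator\label{sec:3}}
The test will ask whether a sufficiently smooth curve passes through $n-m_0$ of the data points. A H\"older ball is not the right class of curves. The paths of $X'$ may jump, and even $B^{H'}$ is not $H'$-H\"older continuous. Enlarging the ball would lose the exact order. We therefore allow large oscillations, but only on few of the intervals in any clustered family.

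Let $\D_j$ be the set of dyadic intervals $(l2^{-j},(l+1)2^{-j}]\subset(0,1]$, said to be of level $j$. For a family $\I\subset\D_j$, let $\I^{(s)}$ be the set of its ancestors in $\D_{j-s}$, and put
\[
w(\I)=\max_{0\le s\le j}2^{\lambda s}\,|\I^{(s)}|,\qquad \lambda=\frac{1-H'}{2}.
\]
Always $w(\I)\ge|\I|$, and the two are comparable if the family is clustered on all scales. An array $(U_I)$ of non-negative integers, indexed by the dyadic intervals, is called \emph{$L$-regular} if
\begin{equation}\label{reg}
\#\{I\in\I:\ U_I>u\}\le L\,w(\I)\exp(-u^{H'}/L)\qquad\text{for all } j\ge0,\ \I\subset\D_j,\ u\ge1.
\end{equation}
For $x\in\R^n$, let $U_I(x)$ be the least number of consecutive groups into which $\mathbb{G}_n\cap I$ can be divided so that the values of $x$ on each group have diameter at most $|I|^{H'}$. We call $x$ $L$-regular if $(U_I(x))$ is $L$-regular. The test is the following.
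\begin{enumerate}
\item[(T)] Reject $\mathcal{H}_0$ if $M_{n,k}(Z,x)<n-m_0$ for every $L$-regular $x\in\R^n$.
\end{enumerate}
Its acceptance region is a finite union of polyhedra, and it does not involve $H$ or $m_1$.

For estimation a simpler statistic suffices. Let $\Lambda_n(h)$ be the largest size of a set $A\subset\mathbb{G}_n$ which can be divided into at most $k$ consecutive groups with the following property. On the intersection of any group with any dyadic interval $I$ of length at most $1/\log n$, the values of $Z$ have diameter at most $|I|^h$. For a known upper bound $\overline H<1$ on the Hurst exponent, we define the exponent of the smoothest fit to $n-m$ observations,
\begin{equation}\label{est}
\hat h_n=\sup\{h\in[0,\overline H]:\ \Lambda_n(h)\ge n-m\},\qquad \sup\emptyset=0.
\end{equation}
The statistic $\Lambda_n(h)$ is non-increasing in $h$ and can be computed in polynomial time. For one group, the largest permitted subset of a dyadic interval with given minimal and maximal values is found from the same quantities for its two halves. A segmentation recursion then places the $k$ groups.

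\section{The maximal overlap of two fractional processes\label{sec:4}}
\begin{theo}\label{T1}
Let $0<H<H'<1$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a $C$ such that, for all large $n$, all $1\le k\le n$ and every joint law of $(X,X')$ satisfying Assumptions \ref{A1} and \ref{A2},
\[
\P\big(M_{n,k}(X,X')\le C\,\bar r_{n,k}\big)\ge1-\eta.
\]
Along a non-critical sequence $k$, the same holds with $r_{n,k}$ in place of $\bar r_{n,k}$.
\item[(ii)] Let $\sigma,\sigma'>0$ be constants. There are couplings of $\sigma B^H$ and $\sigma'B^{H'}$, one for each $n$ and $k$, with the following property. For every $\eta>0$ there is a $c>0$ such that, for all large $n$ and all $1\le k\le n$,
\[
\P\big(M_{n,k}(\sigma B^H,\sigma'B^{H'})\ge c\,r_{n,k}\big)\ge1-\eta.
\]
\end{enumerate}
\end{theo}

The exponent has a simple explanation. For $k=1$, the rough path crosses the smoother one in about $\delta^{-(1-H)}$ intervals of length $\delta$. In each of them it has $n\delta$ observations, spread over a range $\delta^H$. The smoother path can move by about $\delta^{H'}$ there. It can thus be steered through one of these observations if $n\delta^{1+H'-H}\ge1$. The smallest such $\delta$ is $n^{-\beta}$, and this gives $n^{\theta}$ points. Part (ii) shows that the steering can be done without changing either law. Part (i) shows that steering on all other scales together gains only a constant factor.

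Exact equality of the values is not essential. The bound $\bar r_{n,k}$ remains valid if values within $n^{\theta-1}$ of each other count as equal, because its proof uses only dyadic intervals with $|I|^{H'}\ge n^{\theta-1}/2$.

The proof also solves the problem of \citet{ADHT} for points sampled from a fractional Brownian path.
\begin{cor}\label{C1}
Let $0<H<H'<1$, and let $\ell_n$ be the largest size of a set $A\subset\mathbb{G}_n$ with $|B^H_t-B^H_s|\le|t-s|^{H'}$ for all $s,t\in A$. Then $\ell_n/n^{\theta}$ and $n^{\theta}/\ell_n$ are bounded in probability.
\end{cor}

\section{Asymptotic properties of the test and the estimator\label{sec:5}}
\subsection{The threshold for certifying roughness}
\begin{theo}\label{T2}
Let $0<H<H'<1$, and suppose Assumptions \ref{A1} and \ref{A2}. Set $g_n=n-m_0-m_1$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is an $L=L(\eta,K,H',\alpha')$ such that the test \textnormal{(T)} has level $\eta$ for all $n$. Its power tends to one, uniformly over $\mathcal{H}_1$, if $g_n/\bar r_{n,k}\to\infty$. For non-critical $k$ it suffices that $g_n/r_{n,k}\to\infty$.
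\item[(ii)] If $\max(g_n,0)/r_{n,k}\to0$, there are laws of $Z$ in $\mathcal{H}_0$ and in $\mathcal{H}_1$ whose total variation distance tends to zero. Hence the two maximal error probabilities of any test add up to at least $1-o(1)$.
\end{enumerate}
\end{theo}
For a semimartingale null hypothesis, that is, for $H'=1/2$, the threshold with bounded $k$ is $n^{(2-2H)/(3-2H)}$. The jumps of the semimartingale itself do not change it, whatever their activity.

\subsection{Estimation with a narrow majority of genuine observations}
Let $0<\underline H<\overline H<1$. We observe an $(m,k)$-contamination of $Y=\int_0^{\cdot}\sigma_s\,dB^H_s$, where $H\in[\underline H,\overline H]$ and $\sigma$ satisfies Assumption \ref{A1} with a fixed $\alpha>1-\underline H$. Suprema below are taken over this model.
\begin{theo}\label{T3}
Suppose that $n-2m=n^{\gamma+o(1)}$ and $k=n^{\kappa+o(1)}$, with $0\le\kappa<\gamma\le1$. Set
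\[
\Delta=\frac12\min\bigg\{\overline H-\underline H,\ \Big(\frac{1-\underline H}{\gamma-\kappa\underline H}-1\Big)_+\bigg\}.
\]
\begin{enumerate}
\item[(i)] The estimator $\hat H_n=\hat h_n-\Delta$ satisfies $\sup\P(|\hat H_n-H|>\Delta+\varepsilon)\to0$ for every $\varepsilon>0$.
\item[(ii)] For $0<\varepsilon<\Delta$, all estimators $\tilde H_n$ satisfy $\liminf_{n\to\infty}\sup\P(|\tilde H_n-H|\ge\Delta-\varepsilon)\ge1/2$.
\end{enumerate}
In particular, a uniformly consistent estimator exists if and only if $\gamma\ge1-(1-\kappa)\underline H$.
\end{theo}
With finitely many jumps, the genuine observations thus need a majority of only $n^{1-\underline H}$, although this is a vanishing proportion of the sample.

\section{Conclusion\label{sec:6}}
Outliers can bias an estimator of the Hurst exponent. Within our model, however, outliers and finitely many jumps can make the data indistinguishable from a rougher process only if the proportion of genuine observations tends to zero at a polynomial rate, and we have identified this rate. Our results concern a directly observed process. They say nothing about estimation noise which affects all observations. They also leave open the constant in \eqref{rate}, the logarithmic factors for $k$ near $n^{\beta}$, and the overlap for equal Hurst exponents and different volatilities. In that last case the series in Lemma \ref{Lhit} would no longer converge.

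\section{Proofs\label{sec:7}}
We write $B=B^H$ and $B'=B^{H'}$. The constants $c,C>0$ may change at each occurrence. They may depend on the model parameters and on $L$, $\eta$ and $p$ once these are fixed, but never on $n$ or $k$. They can be chosen uniformly for $(H,H')$ in compact subsets of $\{0<H<H'<1\}$ on which $\alpha>1-H$ and $\alpha'>1-H'$.

\subsection{Groundwork on fractional processes}
Fix a smooth function $\psi$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth function $\varphi$ with support in $[0,1]$ which equals $1$ on $[1/3,2/3]$. For an interval $I\subset[0,\infty)$, put $\psi_I(t)=\psi((t-\inf I)/|I|)$, and define $\varphi_I$ likewise.

\begin{lem}\label{LCM}
Let $F(f)=\sum_iu_if(t_i)$ be a finite linear combination with $t_i\ge0$.
\begin{enumerate}
\item[(i)] For every interval $I$, we have $F(\psi_I)^2\le C|I|^{-2H}\var F(B)$.
\item[(ii)] For finitely many disjoint intervals $I$ of length $\delta$, we have $\sum_IF(\varphi_I)^2\le C\delta^{-2H}\var F(B)$.
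\end{enumerate}
\end{lem}
\begin{proof}
With $u=\sum_iu_i\mathbf{1}_{[0,t_i]}$, the spectral representation of $B$ gives $\var F(B)=c_H\int|\hat u(x)|^2|x|^{1-2H}dx$. If $f$ is smooth, $f(0)=0$ and $f'$ has compact support, then $F(f)=\int uf'$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
F(f)^2\le C\var F(B)\int|\widehat{f'}(x)|^2|x|^{2H-1}dx.
\]
For $f=\psi_I$ we have $|\widehat{f'}(x)|\le C\min(1,(|I||x|)^{-1})$, which proves (i). For $f=\sum_Ia_I\varphi_I$, the integral is at most
\[
\delta^{-2H-1}\int|\hat f(x)|^2(1+\delta^4x^4)\,dx=C\delta^{-2H-1}\big(\|f\|_2^2+\delta^4\|f''\|_2^2\big)\le C\delta^{-2H}\sum_Ia_I^2.
\]
The choice $a_I=F(\varphi_I)$ proves (ii).
\end{proof}

We use the lemma in two ways. First, (i) with $I=[s,t]$ gives the local nondeterminism $\var(B_t\mid B_v,v\le s)\ge c(t-s)^{2H}$ of \citet{Pitt}. Hence, for every interval $V$,
\begin{equation}\label{lnd}
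\P(B_t\in V\mid B_v,\,v\le s)\le C|V|(t-s)^{-H}.
\end{equation}
Second, suppose that continuous functions $f_1,\ldots,f_q$ satisfy $\sum_lF(f_l)^2\le\var F(B)$ for all $F$. Then the covariance kernel of $B$ minus $\sum_lf_l\otimes f_l$ is positive semi-definite, and so
\begin{equation}\label{split}
B\stackrel{d}{=}\tilde B+\sum_l\xi_lf_l.
\end{equation}
Here $\tilde B$ is a continuous centred Gaussian process, and the $\xi_l$ are i.i.d.\ standard normal and independent of $\tilde B$.

Finally, $B$ is H\"older continuous of every order below $H$, and $\alpha+H>1$. The inequality of \citet{Young} therefore yields
\begin{equation}\label{young}
|Y_t-Y_s-\sigma_s(B_t-B_s)|\le\Theta\,|t-s|,\qquad 0\le s\le t\le1,
\end{equation}
where $\Theta$ is a constant multiple of a H\"older norm of $B$, and hence bounded in probability. The same holds for $Y'$, with a variable $\Theta'$.

\subsection{Regularity of the smoother process}
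By \eqref{reg}, an array dominated by an $L$-regular array is $L$-regular, and the sum of two $L$-regular arrays is $L'$-regular for some $L'=L'(L)$. Applying \eqref{reg} to a single interval, and summing \eqref{reg} over $u$, we also get
\begin{equation}\label{regcons}
\max_{I\in\D_j}U_I\le C(1+j)^{1/H'}\qquad\text{and}\qquad\sum_{I\in\I}U_I\le Cw(\I),\quad\I\subset\D_j.
\end{equation}

\begin{lem}\label{Lreg}
For every $\eta>0$ there is an $L=L(\eta,K,H',\alpha')$ such that, for all $n$, the vector $X'$ is $L$-regular with probability at least $1-\eta$. The same holds for $S$.
\end{lem}
\begin{proof}
We start with a general observation. Let $W_I\ge0$ be random variables with
\begin{equation}\label{expmom}
\E\exp\Big(c\sum_{I\in\I}W_I\Big)\le2^{|\I|}\qquad\text{for all }j\text{ and }\I\subset\D_j.
\end{equation}
Put $\tree(\I)=\bigcup_s\I^{(s)}$. A family is determined by its tree, and there are at most $4^N$ trees with $N$ elements. By Markov's inequality and a union bound, with probability at least $1-\eta$ all non-empty families satisfy
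\[
\sum_{I\in\I}W_I\le C|\tree(\I)|\le C\sum_{s\ge0}\min\big(|\I|,2^{-\lambda s}w(\I)\big)\le C|\I|\log\frac{e\,w(\I)}{|\I|}.
\]
We apply this to the subfamily on which $W_I>u$. Since $w$ is monotone, we obtain
\begin{equation}\label{tail}
\#\{I\in\I:\ W_I>u\}\le e\,w(\I)\,e^{-u/C}\qquad\text{for all }\I\text{ and }u>0.
\end{equation}
Superposing two partitions shows that $U_I(X')\le U_I(2Y')+U_I(2S')$. We may thus treat the two parts separately. The claim for $S$ is the special case $\sigma'=0$.

\emph{The semimartingale part.} Here $H'\le1/2$. Extend $S'$ constantly beyond time one. For a dyadic interval $I$, let $\tau_0=\inf I$, and let $\tau_{l+1}$ be the first time after $\tau_l$ at which $|S'_t-S'_{\tau_l}|>|I|^{1/2}/4$. On $[\tau_l,\tau_{l+1})$ the process $2S'$ oscillates by at most $|I|^{1/2}\le|I|^{H'}$.

Consider the time span $\varepsilon|I|$ after $\tau_l$, conditionally on the past. The drift moves by at most $K\varepsilon|I|$. A jump larger than one occurs with probability at most $K\varepsilon$. By Doob's inequality, the martingale part moves by $|I|^{1/2}/8$ with probability at most $64K\varepsilon$. For a small $\varepsilon=\varepsilon(K)$, we thus have $\tau_{l+1}-\tau_l\ge\varepsilon|I|$ with conditional probability at least $1/2$. At most $1/\varepsilon$ such gaps fit into $I$. Hence, given the past at $\tau_0$, the number $U_I(2S')$ is stochastically dominated by a fixed random variable with an exponential tail. Successive conditioning gives \eqref{expmom} for $W_I=U_I(2S')$, and \eqref{tail} implies \eqref{reg}.

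\emph{The fractional part.} For $I=(s,t]$, let $V_I=|I|^{-H'}\big(B'_{(s+t)/2}-(B'_s+B'_t)/2\big)$ be the normalised Faber--Schauder coefficient. On each level these coefficients form a section of the same stationary Gaussian sequence, with covariance $\mathcal{O}(l^{2H'-4})$ at lag $l$. Their covariance matrices therefore have uniformly bounded operator norm, and \eqref{expmom} holds for $W_I=V_I^2$. We work on the event where \eqref{tail} holds for these variables and $|B'_1|+\Theta'\le C$.

Put $[f]_I=\sup_{s\ne t\in I}|f_t-f_s|/(|I||t-s|)^{H'/2}$. Cutting $I$ into equal parts and using \eqref{young} gives
\begin{equation}\label{UY}
U_I(2Y')\le1+[2Y']_I^{2/H'},\qquad [2Y']_I\le2K[B']_I+C.
\end{equation}
The path $B'$ equals $tB'_1$ plus a uniformly convergent series of tent functions, one on each dyadic interval $E$, with heights $|E|^{H'}V_E$. The ancestor $E$ lying $s$ levels above $I$ contributes at most $C2^{-s(1-H')}|V_E|$ to $[B']_I$. The descendants $s\ge0$ levels below $I$ together contribute at most $C2^{-sH'/2}\max_E|V_E|$. All other tents vanish on $I$. So there is a $C_0$ such that, for $v\ge1$, the inequality $[B']_I>C_0v$ implies $|V_E|>v(1+s)$ for some ancestor or descendant $E$ at some level distance $s$.

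Fix $\I\subset\D_j$ and $s$. The family of ancestors at distance $s$ has $w$-value at most $w(\I)$, and each of them contains at most $2^s$ members of $\I$. A family consisting of one descendant at distance $s$ of each member has $w$-value at most $2^sw(\I)$. By \eqref{tail},
\[
\#\{I\in\I:\ [B']_I>C_0v\}\le Cw(\I)\sum_{s\ge0}2^se^{-v^2(1+s)^2/C}\le Cw(\I)e^{-v^2/C}.
\]
Together with \eqref{UY}, this gives \eqref{reg}. It remains to run the argument with a fixed fraction of $\eta$.
\end{proof}

\subsection{Visits of the rough process to a level}
The next lemma adapts the moment method for local times, see \citet{Pitt} and \citet{GH}, to the number of intervals in which $B$ comes close to a level. For $L\ge1$ and $T\in\mathbb{N}$, let
\[
e_i(y)=1\wedge\big(L+1-\dist(y,B([i,i+1]))\big)_+,\qquad \Psi(z)=T^{H-1}\sum_{i=0}^{T-1}e_i(T^Hz).
\]
\begin{lem}\label{Llevel}
There is a $\chi>0$ such that every moment of
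\[
\Gamma=\sup_z\Psi(z)+\sup_{z\ne z'}\frac{|\Psi(z)-\Psi(z')|}{|z-z'|^{\chi}}
\]
is bounded uniformly in $T$.
\end{lem}
\begin{proof}
Fix an even $p$, and $\chi_0\in(0,1)$ with $H(1+2\chi_0)<1$. Let $y=T^Hz$, $y'=T^Hz'$ and $d_i=e_i(y)-e_i(y')$. As $|d_0|\le1$, it suffices to sum over the indices $i\ge1$ of one parity. Expanding the $p$-th power of this sum produces terms
\[
\E\prod_{l=1}^qd_{i_l}^{a_l},\qquad i_1<\cdots<i_q,\quad a_l\ge1,\quad\sum_la_l=p.
\]
Let $P=\{l:a_l=1\}$. The gaps $I_1=[0,i_1]$ and $I_l=[i_{l-1}+1,i_l]$, $l\geq2$, have lengths $g_l\ge1$. By Lemma \ref{LCM}(i), we can use \eqref{split} with $f_l=cg_l^H\psi_{I_l}$. On $[i_l,i_l+1]$, the path is then $\tilde B$ plus a constant $x_l$. The vector of these constants is independent of $\tilde B$ and has the density
\[
\pi(x)=\prod_{l=1}^q\pi_l(x_l-x_{l-1}),\qquad x_0=0,
\]
where $\pi_l$ is the centred normal density with standard deviation $cg_l^H$.

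Condition on $\tilde B$ and integrate against $\pi$. For $l\in P$, a translation of $x_l$ moves the difference in $d_{i_l}$ onto $\pi$. With $g_{q+1}=\infty$, we have
\[
\sup\pi\le C\prod_lg_l^{-H},\qquad \sup\Big|\Big(\prod_{l\in P}\partial_l\Big)\pi\Big|\le C\prod_lg_l^{-H}\prod_{l\in P}\big(g_l^{-H}+g_{l+1}^{-H}\big).
\]
Each of these yields a bound for the mixed difference of $\pi$, and we take their geometric mean with weights $1-\chi_0$ and $\chi_0$. The factor which remains in the variable $x_l$ has $L^1$-norm at most $2(R_l+2L+2)$, where $R_l$ is the range of the path on $[i_l,i_l+1]$. This range is the same for $B$ and $\tilde B$, so it has bounded moments. Consequently,
\[
\Big|\E\prod_ld_{i_l}^{a_l}\Big|\le C\prod_lg_l^{-H}\prod_{l\in P}|y-y'|^{\chi_0}\big(g_l^{-\chi_0H}+g_{l+1}^{-\chi_0H}\big).
\]
After multiplying out, every $g_l$ has an exponent in $[-H(1+2\chi_0),0]$. The sum over $1\le g_l\le T$ is therefore at most $CT^{q(1-H)}|z-z'|^{\chi_0|P|}$. Since $q\le(p+|P|)/2$, we arrive at
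\[
\|\Psi(z)-\Psi(z')\|_p\le C\big(|z-z'|^{\chi_0}+T^{-(1-H)/2}\big).
\]
The same calculation without differences gives $\|\Psi(z)\|_p\le C$.

If $|z-z'|\ge T^{-4}$, then $T^{-(1-H)/2}\le|z-z'|^{(1-H)/8}$. Otherwise $|\Psi(z)-\Psi(z')|\le|z-z'|^{1/2}$, because $\Psi$ has Lipschitz constant at most $T^2$. Hence $\|\Psi(z)-\Psi(z')\|_p\le C|z-z'|^{2\chi}$ for $|z-z'|\le2$, where $2\chi=\min(\chi_0,(1-H)/8)$ does not depend on $p$. By Kolmogorov's criterion, the $\chi$-H\"older norm of $\Psi$ on $[l-1,l+1]$ has all moments bounded uniformly in $T$ and $l\in\mathbb{Z}$. This norm vanishes unless $T^{-H}\sup_{t\le T}|B_t|\ge|l|-L-2$, which has probability at most $Ce^{-cl^2}$. The Cauchy--Schwarz inequality and summation over $l$ complete the proof.
\end{proof}

\subsection{The upper bound for the overlap}
We call $A\subset\mathbb{G}_n$ \emph{$(L,k)$-admissible} if there are an $L$-regular array $(U_I)$ and at most $k$ break points with the following property. For every dyadic interval $I$, the set $A\cap I$ can be divided into at most $U_I+k_I$ consecutive groups, on each of which the values of $B$ have diameter at most $L|I|^{H'}$. Here $k_I$ is the number of break points in $I$. A dyadic interval is \emph{hit} if it meets $A$, and $N_j$ denotes the number of hit intervals of level $j$.

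\begin{lem}\label{Lhit}
Fix $L\ge1$. There are a constant $\vartheta>0$ and random variables $\Xi_j\ge0$, determined by $B$ and $k$, such that $\E\Xi_j\le C$ and every $(L,k)$-admissible set satisfies
\[
N_j\le\Xi_j\exp\Big(\sum_{l\ge0}2^{-\vartheta l}\Xi_l\Big)\,k^H2^{j(1-H)},\qquad j\ge0.
\]
\end{lem}
\begin{proof}
Put $h=(H+H')/2$ and
\[
4\vartheta=\min\{\chi(h-H),\,(1-H)(1-h/H')\},\qquad p=1/\vartheta.
\]
Let $x_j=2^{-j(1-H)}N_j$ and $s_j=k^H+\sum_{l<j}2^{-\vartheta l}x_l$. We will show that
\begin{equation}\label{rec}
x_j\le\Xi_js_j.
\end{equation}
Then $s_{j+1}\le(1+2^{-\vartheta j}\Xi_j)s_j$, and the lemma follows.

Set $j_0=\lceil\log_2k\rceil$. For $j\le j_0$, and for $j$ below any fixed constant, $N_j\le2^j$ gives \eqref{rec} with a constant $\Xi_j$. We may thus fix $j>j_0$ so large that $j_1=\lceil jH/h\rceil$ and $\lceil jh/H'\rceil$ are smaller than $j$.

\emph{Step 1: wide intervals.} Call a hit interval $I\in\D_i$ \emph{wide} if $B(A\cap I)$ has diameter larger than $L2^{-ih}$. Let $l=\lceil ih/H'\rceil\le i$. The groups of level $l$ have diameter at most $L2^{-ih}$. A wide interval of level $i$ therefore meets two of them, and so it contains the last point of one of them. By \eqref{regcons}, the number $N_i^*$ of wide intervals of level $i$ satisfies
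\begin{equation}\label{wide}
N_i^*\le k+C(1+i)^{1/H'}N_l\le k+C2^{i(1-H)}2^{-3\vartheta i}x_l\le k+C2^{i(1-H)}2^{-2\vartheta i}s_j,\qquad i\le j.
\end{equation}
The hit intervals with levels in $[j_0,j]$ which are not wide form a forest. It has at most $2k$ roots of level $j_0$, and at most $2N^*_{i-1}$ roots of level $i>j_0$.

\emph{Step 2: chaining.} For $I\in\D_i$ with $i\le j$, let
\[
\Phi_I(y)=\sum_{E\in\D_j,\ E\subset I}1\wedge\big(L+1-2^{jH}\dist(y,B(E))\big)_+.
\]
By Lemma \ref{Llevel}, self-similarity and stationarity of the increments, there are variables $\Gamma_I$ with $\E\Gamma_I^p\le C$ such that, for all $y,y'$,
\[
\Phi_I(y)\le\Gamma_I2^{(j-i)(1-H)},\qquad|\Phi_I(y)-\Phi_I(y')|\le\Gamma_I2^{(j-i)(1-H)}\big(2^{iH}|y-y'|\big)^{\chi}.
\]
For a hit interval $I$, let $y_I$ be the value of $B$ at the first point of $A\cap I$.

If $I$ belongs to the forest and has level at least $j_1$, then $B(A\cap I)$ lies within $L2^{-jH}$ of $y_I$. Hence $I$ contains at most $\Phi_I(y_I)$ hit intervals of level $j$. We now pass from level $j_1$ up to the roots. If an interval $I\in\D_i$ and its parent $\bar I$ both belong to the forest, then $|y_I-y_{\bar I}|\le2L2^{-ih}$, and so
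\[
\Phi_I(y_I)\le\Phi_I(y_{\bar I})+C\,\Gamma_I2^{(j-i)(1-H)}2^{-4\vartheta i}.
\]
Moreover, $\Phi_{\bar I}$ is the sum of the non-negative functions $\Phi_I$ of its two children. Iterating, and adding the wide intervals of level $j$, we obtain
\begin{equation}\label{chain}
x_j\le2^{-j(1-H)}N_j^*+\sum_{i=j_0}^j2^{-i(1-H)}\sum_{\text{roots }I\in\D_i}\Gamma_I+C\sum_{i\le j_1}2^{-4\vartheta i}x_i\max_{I\in\D_i}\Gamma_I.
\end{equation}

\emph{Step 3: summation.} Let $G_i=(2^{-i}\sum_{I\in\D_i}\Gamma_I^p)^{1/p}$. Then $\E G_i\le C$ and $\max_{I\in\D_i}\Gamma_I\le2^{\vartheta i}G_i$. By H\"older's inequality, any $2k$ roots of level $i\ge j_0$ contribute to \eqref{chain} at most
\[
2^{-i(1-H)}(2k)^{1-\vartheta}2^{\vartheta i}G_i\le2k^H(k2^{-i})^{(1-H)/2}G_i.
\]
By \eqref{wide}, the remaining roots of level $i$ contribute at most $C2^{-\vartheta i}G_is_j$. Since $j_1<j$, the $i$-th term of the last sum in \eqref{chain} obeys the same bound. The first term in \eqref{chain} is at most $Cs_j$, by \eqref{wide} and $2^j\ge k$. Thus \eqref{rec} holds with
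\[
\Xi_j=C\Big(1+\sum_{i\le j}2^{-\vartheta i}G_i+\sum_{i=j_0}^j(k2^{-i})^{(1-H)/2}G_i\Big).
\]
This variable does not depend on $A$, and its expectation is bounded.
\end{proof}

\begin{prop}\label{Padm}
Fix $L\ge1$ and $\eta>0$. For all large $n$ and all $k\ge1$, with probability at least $1-\eta$, every $(L,k)$-admissible set has at most $C\bar r_{n,k}$ points. Along a non-critical sequence $k$, the bound $Cr_{n,k}$ holds.
\end{prop}
\begin{proof}
A \emph{box} of level $j$ is a set $Q=I\times[l2^{-\lfloor jH'\rfloor},(l+1)2^{-\lfloor jH'\rfloor})$ with $I\in\D_j$ and $l\in\mathbb{Z}$. We call $I$ its column. The boxes are nested, and each has at most four children. Let $\nu(Q)$ be the number of $t\in\mathbb{G}_n$ with $(t,B_t)\in Q$. We call $Q$ hit if it contains such a point with $t\in A$. A column $I$ contains at most $(L+2)(U_I+k_I)$ hit boxes.

\emph{Step 1: points in boxes.} Put $\mu_j=n2^{-j/\beta}$. Condition on the path up to a grid point in $I$. By \eqref{lnd}, the expected number of later grid points in $Q$ is at most
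\[
C2^{-jH'}\sum_{1\le i\le n2^{-j}}(i/n)^{-H}\le C\mu_j.
\]
Starting from $\inf I$, the first grid point adds at most one. Iterating this bound, as in the lemma of \citet{Kh}, gives
\begin{equation}\label{binom}
\E\bigg[\binom{\nu(Q)}{q}\,\bigg|\,B_v,\ v\le\inf I\bigg]\le(1+C\mu_j)(C\mu_j)^{q-1},\qquad q\ge1.
\end{equation}
Let $j_*=\lceil\beta\log_2n\rceil$, so that $\mu_{j_*}\le1$. For boxes of level $j_*$ and a small $c$, \eqref{binom} bounds the conditional expectation of $e^{c\nu(Q)}$ by $2$. Every set $\mathcal{Q}$ of such boxes in distinct columns thus satisfies $\E\exp(c\sum_{Q\in\mathcal{Q}}\nu(Q))\le2^{|\mathcal{Q}|}$.

Choose an integer $C_1$ with $\P(\sup_{t\le1}|B_t|\ge C_1)\le\eta/4$, and consider only boxes in $(0,1]\times[-C_1,C_1)$. Write $\tree(\mathcal{Q})$ for $\mathcal{Q}$ together with all its ancestors. There are at most $C^N$ such sets with $N$ elements. A union bound shows that, with probability at least $1-\eta/4$,
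\begin{equation}\label{boxtree}
\sum_{Q\in\mathcal{Q}}\nu(Q)\le C|\tree(\mathcal{Q})|\qquad\text{for all such }\mathcal{Q}.
\end{equation}

\emph{Step 2: hit boxes.} Let $r=k^Hn^{\theta}$. With probability at least $1-\eta/4$, both $\sum_l2^{-\vartheta l}\Xi_l$ and $\sum_{s\le j_*}2^{-\lambda s}\Xi_{j_*-s}$ are at most $C$. Since $2\lambda<1-H$, Lemma \ref{Lhit} then gives $N_{j_*-s}\le Cr2^{-\lambda s}$ for all $0\le s\le j_*$ and all admissible sets. The family of hit intervals of level $j_*-s$ thus has $w$-value at most $Cr2^{-\lambda s}$. By \eqref{regcons}, the number of hit boxes of that level is at most $C(r2^{-\lambda s}+k)$.

\emph{Step 3: layers.} For $u=1,2,\ldots$, let $\mathcal{Q}_u$ consist of the $u$-th lowest hit box of level $j_*$ in each column which has one. Then $|\mathcal{Q}_u|\le a_u+a'_u$, where
\[
a_u=\#\Big\{\text{hit }I\in\D_{j_*}:\ U_I\ge\frac{u}{2L+4}\Big\},\qquad a'_u=\#\Big\{I\in\D_{j_*}:\ k_I\ge\frac{u}{2L+4}\Big\}.
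\]
By \eqref{reg} and \eqref{regcons}, we have $a_u\le Cr\exp(-cu^{H'})$, and $a_u=0$ for $u>C(\log n)^{1/H'}$. Also $\sum_ua'_u\le Ck$. Ancestors of hit boxes are hit, so \eqref{boxtree} and Step 2 yield
\begin{align*}
|A|&\le C\sum_{u\ge1}\sum_{s=0}^{j_*}\min\big(a_u+a'_u,\ r2^{-\lambda s}+k\big)\\
&\le C\sum_{u\ge1}\sum_{s=0}^{j_*}\Big(\sqrt{a_ur2^{-\lambda s}}+k\mathbf{1}_{\{a_u>0\}}+a'_u\Big)\le C\big(r+k(\log n)^{1+1/H'}\big).
\end{align*}
This is the first claim. If $k\le n^{\beta-a}$, the right-hand side is at most $Cr$.

\emph{Step 4: many jumps.} If $k\ge n^{\beta+a}$, choose $j$ with $2^j\le n^{\beta+a}<2^{j+1}$. Then $\mu_j\le Cn^{-a}$. Summing over the first of $q$ points and arguing as in Step 1, we see that some box of level $j$ has $\nu(Q)\ge q$ with probability at most $n(C\mu_j)^{q-1}$. This tends to zero for a fixed large $q$. Since $w(\D_j)=2^j$, \eqref{regcons} shows that at most $C(2^j+k)$ boxes of level $j$ are hit. Hence $|A|\le Ck$.
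\end{proof}

\noindent\textit{Proof of Theorem \ref{T1}(i):}
By Lemma \ref{Lreg}, we can choose $L$ such that, with probability at least $1-\eta/2$, the vectors $X'$ and $S$ are $L$-regular and $\Theta\le L$. On this event, let $x$ be any $L$-regular vector, let $J\in\mathcal{J}_k$, and let $A$ be the set of grid points at which $X=x+J$. On $A$ we have $Y=x-S+J$.

Take the times at which $J$ changes as break points. Superposing the partitions for $x$, $S$ and $J$ divides $A\cap I$ into at most $U_I(x)+U_I(S)+k_I$ groups. On each group $Y$ has diameter at most $2|I|^{H'}$. By \eqref{young} and $\sigma\ge1/K$, the diameter of $B$ on each group is at most $K(2+L)|I|^{H'}$. So $A$ is $(L',k)$-admissible for some $L'=L'(K,L)$. By Proposition \ref{Padm}, outside a further event of probability $\eta/2$,
\begin{equation}\label{unif}
\sup\{M_{n,k}(X,x):\ x\text{ is $L$-regular}\}\le C\bar r_{n,k},
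\end{equation}
with $r_{n,k}$ in the non-critical case. The choice $x=X'$ proves the claim.\hfill\qed

\subsection{Construction of the coupling}
\noindent\textit{Proof of Theorem \ref{T1}(ii):}
It suffices to couple the grid vectors $X=\sigma B$ and $X'=\sigma'B'$. We always have $M_{n,k}\ge k$. This settles the case $k>n^{\beta}/12$, in which $r_{n,k}\le13k$.

Let now $k\le n^{\beta}/12$, and put $\ell=\lceil n^{1-\beta}\rceil$, $\delta=\ell/n$ and $T=\lfloor1/(3\delta k)\rfloor\ge2$. Form $k$ consecutive pieces of $(0,1]$, each consisting of $T$ consecutive blocks $I$ of length $3\delta$. Let $I^{\circ}$ be the set of the $\ell$ grid indices in the middle third of $I$.

\emph{Step 1: free components.} We apply Lemma \ref{LCM}(ii) to $B$ with intervals of length $1/n$ centred at the grid points, and to $B'$ with the blocks. For a small constant $c_1\le1/2$, \eqref{split} gives
\begin{equation}\label{dec}
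X\stackrel{d}{=}\tilde X+\tau\zeta,\qquad X'\stackrel{d}{=}\tilde X'+\tau'\sum_I\xi_I\varphi_I,\qquad \tau=c_1n^{-H},\quad\tau'=c_1\delta^{H'}.
\end{equation}
Here $\zeta=(\zeta_i)$ and $\xi=(\xi_I)$ are standard normal vectors, independent of $\tilde X$ and $\tilde X'$, respectively. We take $c_1$ so small that the covariance matrix of $\tilde X$ is at least half of that of $X$. By the choice of $\ell$, the ratio $\rho=\tau'/\tau$ is of exact order $\ell^{-(1-H)}$. In particular, $\rho\le1/4$ for large $n$.

Let $\tilde X$ and $\tilde X'$ be independent, and put $D=\tilde X-\tilde X'$. We will couple $\zeta$ and $\xi$ so that each of them is a standard normal vector conditionally on $(\tilde X,\tilde X')$. The right-hand sides in \eqref{dec} then have the correct laws.

\emph{Step 2: the levels.} Let $N_I(y)=\#\{i\in I^{\circ}:|D_i-y|\le\tau\}$. Then $\int\rho N_I(y)\,dy=2\rho\tau\ell$, which is of exact order $\delta^H$. Since $\var(D_i-D_{i'})\ge c(|i-i'|/n)^{2H}$, we also have
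\[
\E\int(\rho N_I(y))^2dy\le2\rho^2\tau\sum_{i,i'\in I^{\circ}}\P(|D_i-D_{i'}|\le2\tau)\le C\rho^2\tau\ell^{2-H}\le C\delta^H.
\]
By Jensen's inequality, the expected ranges of $\tilde X$ and $\tilde X'$ on a piece are at most those of $X$ and $X'$. The expected range of $D$ on a piece is therefore at most $Ck^{-H}$.

Call a piece \emph{good} if the range of $D$ on it is at most $C_2k^{-H}$ and its blocks satisfy $\sum_I\int(\rho N_I)^2dy\le C_2T\delta^H$. For a large $C_2=C_2(\eta)$, each piece is good with probability at least $1-\eta/4$. Then at least $k/2$ pieces are good with probability at least $1-\eta/2$. On a good piece, the Cauchy--Schwarz inequality gives
\[
\sum_I\int\min(1,\rho N_I)\,dy\ge\frac{\big(\sum_I\int\rho N_I\,dy\big)^2}{\sum_I\int\big(\rho N_I+(\rho N_I)^2\big)dy}\ge cT\delta^H.
\]
The integrand vanishes outside an interval of length $Ck^{-H}$. On each piece, choose $y$ as the smallest maximiser of $\sum_I\min(1,\rho N_I(y))$. These levels define a vector $J\in\mathcal{J}_k$, which is a function of $(\tilde X,\tilde X')$. Write $N_I$ for the value of $N_I(\cdot)$ at the chosen level. With probability at least $1-\eta/2$, the sum over all blocks satisfies
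\begin{equation}\label{mass}
\sum_I\min(1,\rho N_I)\ge c\,kT\delta^Hk^H\ge c\,k^Hn^{\theta}.
\end{equation}

\emph{Step 3: one match per block.} Condition on $(\tilde X,\tilde X')$. For $i\in I^{\circ}$, the equality $X_i=X'_i+J_i$ holds if and only if
\[
\xi_I=v_i,\qquad\text{where } v_i=(D_i-J_i+\tau\zeta_i)/\tau'.
\]
The $v_i$ are independent. For the $N_I$ indices with $|D_i-J_i|\le\tau$, their densities on $[-1,1]$ lie between $c\rho$ and $\rho$. Keep the first $N'=\min(N_I,\lfloor1/(4\rho)\rfloor)$ of these indices. Let $v_I^*$ be the first of the corresponding $v_i$ which falls into $[-1,1]$, and $v_I^*=2$ if there is none. On $[-1,1]$, the law of $v_I^*$ has a density of at least
\[
c\rho N'(1-2\rho)^{N'}\ge c\min(1,\rho N_I).
\]
The standard normal density is bounded from below on $[-1,1]$. A maximal coupling therefore produces, from $v_I^*$ and auxiliary randomness, a standard normal $\xi_I$ with
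\[
\P(\xi_I=v_I^*\in[-1,1])\ge c\min(1,\rho N_I).
\]
Different blocks use different $\zeta_i$, and we use independent auxiliary randomness for them. So $\xi$ is a standard normal vector, as required, and the matches in different blocks are independent. On the event \eqref{mass}, their expected number is at least $ck^Hn^{\theta}$, which tends to infinity. By Chebyshev's inequality, at least half of this number occurs with probability tending to one. Since $k\le k^Hn^{\theta}$, the claim follows.\hfill\qed

\medskip\noindent\textit{Proof of Corollary \ref{C1}:}
The sets in question are $(1,1)$-admissible with $U_I\equiv1$, so Proposition \ref{Padm} gives the upper bound. For the lower bound, repeat the last proof with $k=1$, $\sigma=1$ and $\tilde X'=0$. With probability at least $1-\eta$, at least $cn^{\theta}$ blocks have $v_I^*\in[-1,1]$. Each of them contains an index $i\in I^{\circ}$ with $|X_i-y|\le\tau'\le\delta^{H'}/2$. Choose one such index per block. The chosen times are more than $\delta$ apart and their values differ by at most $\delta^{H'}$, so they form a set of the required kind.\hfill\qed

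\subsection{Proofs for the test and the estimator}
\noindent\textit{Proof of Theorem \ref{T2}:}
(i) Take $L$ from Lemma \ref{Lreg}. Under $\mathcal{H}_0$, the test accepts whenever $X'$ is $L$-regular, which proves the claim on the level. Suppose that it accepts under $\mathcal{H}_1$. Then some $L$-regular $x$ satisfies $M_{n,k'}(X,x)\ge n-m_0-m_1=g_n$, where $k'=\min(2k,n)$. The proof of \eqref{unif} applies to every larger $L$ and every $\eta$. So the supremum of $M_{n,k'}(X,x)$ over all $L$-regular $x$ is $\mathcal{O}_{\P}(\bar r_{n,k})$, uniformly over $\mathcal{H}_1$, and it is $\mathcal{O}_{\P}(r_{n,k})$ for non-critical $k$. The probability of acceptance thus tends to zero.

(ii) Take the coupling of Theorem \ref{T1}(ii) with $\sigma=\sigma'=1$. With probability tending to one, there is a $J\in\mathcal{J}_k$ such that $X$ and $X'+J$ differ in at most $m_0+m_1$ coordinates. On this event, let $Z$ equal $X'+J$ in the first $m_1$ of these coordinates, or in all of them if there are fewer, and let $Z$ equal $X$ elsewhere. Then $Z$ is an $(m_1,k)$-contamination of $X$ and an $(m_0,k)$-contamination of $X'$. Outside the event, put $Z=X'$ under $\mathcal{H}_0$ and $Z=X$ under $\mathcal{H}_1$. The two observations coincide with probability tending to one.\hfill\qed

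\medskip\noindent\textit{Proof of Theorem \ref{T3}:}
(i) We may assume $\varepsilon<\underline H$. We show that $H-\varepsilon\le\hat h_n\le H+2\Delta+\varepsilon$ with probability tending to one, uniformly over the model.

By \eqref{young}, the H\"older norm of $Y$ of order $H-\varepsilon/2$ is bounded in probability. With probability tending to one, $Y$ therefore oscillates by at most $|I|^{H-\varepsilon}$ on every interval with $|I|\le1/\log n$. The genuine observations, grouped according to the jumps, then show that $\Lambda_n(H-\varepsilon)\ge n-m$.

Next, put $H'=H+2\Delta+\varepsilon$. If $H'\ge\overline H$, there is nothing to prove. Otherwise $2\Delta<\overline H-\underline H$. The ratio $(1-H)/(\gamma-\kappa H)$ decreases in $H$, because $\kappa<\gamma$. It is hence at most $1+2\Delta$, and so
\[
\kappa H+\theta\le\kappa H+(\gamma-\kappa H)\frac{1+2\Delta}{1+2\Delta+\varepsilon}\le\gamma-c.
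\]
Suppose that $\hat h_n>H'$. Then $\Lambda_n(H')\ge n-m$, and a maximising set contains a set $A$ of at least $n-2m$ genuine observations. As break points, take the first points of its groups, the jump times, and the first grid points of the longest dyadic intervals of length at most $1/\log n$. Their number is at most $k'=2k+\lceil2\log n\rceil$. By \eqref{young}, on $\{\Theta\le L\}$ the set $A$ is $(K(1+L),k')$-admissible with $U_I\equiv1$. Proposition \ref{Padm} bounds the size of such sets by
\[
\mathcal{O}_{\P}\big(n^{\max(\kappa,\,\kappa H+\theta)+o(1)}\big)=o_{\P}(n-2m).
\]
This holds uniformly, since $(H,H')$ stays in a compact subset of $\{0<H<H'<1\}$. Hence $\sup\P(\hat h_n>H')\to0$.

(ii) Let $H=\underline H$ and $H'=\underline H+2(\Delta-\varepsilon)<\overline H$. Then $\kappa H+\theta>\gamma$, so $n-2m=o(r_{n,k})$. The proof of Theorem \ref{T2}(ii), with $m_0=m_1=m$, gives contaminations of $B^H$ and $B^{H'}$ whose laws have total variation distance tending to zero. The events $\{|\tilde H_n-H|<\Delta-\varepsilon\}$ and $\{|\tilde H_n-H'|<\Delta-\varepsilon\}$ are disjoint. At least one of them thus has probability at most $1/2+o(1)$ under the corresponding law.\hfill\qed

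\begin{thebibliography}{99}
\bibitem[Achard and Coeurjolly(2010)]{AC} Achard, S. and Coeurjolly, J.-F. (2010). Discrete variations of the fractional Brownian motion in the presence of outliers and an additive noise. \emph{Statistics Surveys}, 4:117--147.
\bibitem[Angel et~al.(2018)]{ABMP} Angel, O., Balka, R., M\'ath\'e, A., and Peres, Y. (2018). Restrictions of H\"older continuous functions. \emph{Transactions of the American Mathematical Society}, 370:4223--4247.
\bibitem[Arias-Castro et~al.(2005)]{ADHT} Arias-Castro, E., Donoho, D.~L., Huo, X., and Tovey, C.~A. (2005). Connect the dots: how many random points can a regular curve pass through? \emph{Advances in Applied Probability}, 37:571--603.
\bibitem[Balka and Peres(2014)]{BP} Balka, R. and Peres, Y. (2014). Restrictions of Brownian motion. \emph{Comptes Rendus Math\'ematique}, 352:1057--1061.
\bibitem[Bass and Burdzy(2001)]{BB} Bass, R.~F. and Burdzy, K. (2001). The supremum of Brownian local times on H\"older curves. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 37:627--642.
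\bibitem[Bibinger and Sonntag(2023)]{BS} Bibinger, M. and Sonntag, M. (2023). Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751.
\bibitem[Chong and Todorov(2024)]{CT} Chong, C.~H. and Todorov, V. (2024). A nonparametric test for rough volatility. arXiv preprint.
\bibitem[Coeurjolly(2008)]{C08} Coeurjolly, J.-F. (2008). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Annals of Statistics}, 36:1404--1434.
\bibitem[Cont and Das(2024)]{CD} Cont, R. and Das, P. (2024). Rough volatility: fact or artefact? \emph{Sankhya B}, 86:191--223.
\bibitem[Donoho and Huber(1983)]{DH} Donoho, D.~L. and Huber, P.~J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, pages 157--184. Wadsworth.
\bibitem[Gatheral et~al.(2018)]{GJR} Gatheral, J., Jaisson, T., and Rosenbaum, M. (2018). Volatility is rough. \emph{Quantitative Finance}, 18:933--949.
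\bibitem[Geman and Horowitz(1980)]{GH} Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Annals of Probability}, 8:1--67.
\bibitem[Jacod and Protter(2012)]{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.
\bibitem[Khas'minskii(1959)]{Kh} Khas'minskii, R.~Z. (1959). On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and its Applications}, 4:309--318.
\bibitem[Lakmini and Vidakovic(2026)]{LV} Lakmini, V. and Vidakovic, B. (2026). LEAF: Calibrated and robust wavelet estimation of the Hurst exponent. arXiv:2611.28538.
\bibitem[Mies and Podolskij(2023)]{MP} Mies, F. and Podolskij, M. (2023). Estimation of mixed fractional stable processes using high-frequency data. \emph{Annals of Statistics}, 51:1946--1964.
\bibitem[Pitt(1978)]{Pitt} Pitt, L.~D. (1978). Local times for Gaussian vector fields. \emph{Indiana University Mathematics Journal}, 27:309--330.
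\bibitem[Young(1936)]{Young} Young, L.~C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica}, 67:251--282.
\end{thebibliography}
\end{document}
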